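# Polynomial-Time Online Inference for Mixture Model of Graph Signals with Gaussian Excitation and Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the mixture model of filtered graph signals introduced by He and Wai, whose expectation-maximization (EM) algorithms come with stationarity guarantees only. For observed Gaussian excitation parameters of known law, we give a one-pass algorithm that needs no initialization and recovers the response matrix of every graph. Its time and sample size are polynomial in the dimensions and in the inverse of the smallest mixing weight. Two conditions are required. Each graph must, for a non-negligible set of excitations, be separated from all others by a constant fraction of the mixture's diameter. The signal-to-noise ratio, counting the noise caused by missing entries, must be logarithmic in the problem size. The matrices may have any rank and may be linearly dependent. The main tool is an uncertainty principle that lets us learn the conditional moments of a signal given its excitation, up to logarithmic order and without any separation.

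**Index Terms**—clustering of graph signals, online graph learning, mixture of regressions, missing data, method of moments

## I. Introduction

Signals recorded on a network carry information about the graph that shaped them, and graph signal processing offers many ways to extract it [1]. When the network switches among several unknown graphs, the signals must also be assigned to their graphs [2].

He and Wai [3] proposed a model for this task in which each signal is a noisy, partly observed response of one of $C$ graph filters to a non-white excitation. They proved that a batch EM algorithm approaches stationarity, and that the fixed points of an online EM algorithm are stationary. This leaves open whether the true parameters can be found efficiently when there are many graphs, the filters are weak and most entries are missing. Stationarity is not enough, since mixture likelihoods can have poor local maxima [4].

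The model is a mixture of linear regressions with *vector* responses. For scalar responses, EM converges globally for two symmetric components [5] and locally for more [6]. Tensor methods need linearly independent components [7], and methods for decomposing sums of powers of polynomials need generic ones [8], [9]. The algorithm of [10] for centered Gaussian mixtures is polynomial in the dimension but not in $C$.

The closest earlier work is the implicit moment method of Liu and Li [11], extended by Diakonikolas and Kane [12]. It handles tensors of order $\log C$ in polynomial time. In [12] it gives density estimation for scalar regression mixtures, and clustering of spherical Gaussians at the optimal separation when all distances are comparable. Recent work treats density estimation for location mixtures [13] and Gaussian mixtures with missing entries [14].

The method of [11], [12] needs estimates of the tensors $\sum_cP_c\,\mathrm{vec}(M_c)^{\otimes j}$. For matrices $M_c$, the moments reveal only the polynomials $\sum_cP_c(b^\top M_ca)^j$, which carry less information. For example, the four rotations and the four reflections of a square span orthogonal spaces of matrices, yet both average $(b^\top Ma)^2$ to $|a|^2|b|^2/2$. Fixing a unit vector $b$ gives a scalar regression. For $n\times n$ matrices with a flat spectrum, however, this shrinks the $j$th moment by $n^{-j/2}$, a superpolynomial loss at logarithmic order.

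Our contributions are as follows.

- We recover all response matrices in one pass and in polynomial time, for Gaussian excitation and under Assumptions 1–3 below (Theorem 1). To our knowledge, this is the first such result for vector responses at logarithmic signal-to-noise ratio that is polynomial in $C$ and has no rank, independence or genericity condition.
- We learn the conditional moments without the separation assumption (Theorem 2). For complete data and bounded differences between the graphs, this gives conditional density estimation (Corollary 1).
- We show that the recovered matrices label new signals almost as well as an oracle (Corollary 2). Even the oracle needs a signal-to-noise ratio of order $\log(C/\delta)$ to reach a small error rate $\delta$ (Proposition 1).

The degree of our polynomial is large. The results concern what is efficiently learnable, and we report no experiments.

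**Organization.** Sec. II gives the model and the main theorem. Sec. III learns the conditional moments, and Sec. IV converts them into matrices and labels. The longer proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $|\cdot|_\infty$ for the largest absolute entry. For random $X$, put $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $\|X\|=\|X\|_2$. The vectors $e_i$ form the canonical basis. The Hermite tensor is $\mathrm{He}_j(b)=\mathbb E(b+\mathrm ib')^{\otimes j}$, with $b'$ standard Gaussian. Running times assume exact real arithmetic, eigendecomposition and random sampling.

## II. Problem Statement

Consider $C\ge2$ graphs on $n$ common nodes, with adjacency matrices $A^{(c)}$. A graph filter $\mathcal H$ and an excitation matrix $B\in\mathbb R^{n\times r}$ define the *response matrices* $M_c=\mathcal H(A^{(c)})B$. As in [3], we receive an i.i.d. stream of tuples $(y_t,z_t,\Omega_t)$ with

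$$y_t=\Omega_t\odot(M_{w_t}z_t+\xi_t).\tag{1}$$

The hidden label $w_t$ equals $c$ with probability $P_c\ge P_{\min}$. The noise is $\xi_t\sim\mathcal N(0,\sigma^2I)$. The mask $\Omega_t$ reveals each node independently with probability $\gamma$. We assume $z_t\sim\mathcal N(\bar z,I_r)$; a known nonsingular covariance can be absorbed into $B$. The variables $w_t,z_t,\xi_t,\Omega_t$ are independent, and $\sigma,\gamma,\bar z$ are known.

**Problem 1.** From one pass over the stream, (A) estimate $M_1,\dots,M_C$ up to relabeling, and (B) label subsequent signals as they arrive.

**Remark 1.** The data depend on the graphs only through the $M_c$. Extracting eigen-centrality from $M_c$ is a separate step, treated for low pass filters in [3], [15], and we do not change it. Our results hold for arbitrary matrices $M_c$.

### A. Assumptions and Main Result

Fix a constant $\varrho\ge1$, an accuracy $\varepsilon\in(0,1)$ and a number

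$$p\ge\max\Big\{2,\ \log\frac{nr(1+|\bar z|)}{\gamma P_{\min}\varepsilon}\Big\}.\tag{2}$$

When $p$ has the order of the right-hand side, $e^{O(p)}$ is polynomial in $n$, $r$, $1+|\bar z|$, $1/\gamma$, $1/P_{\min}$ and $1/\varepsilon$. Note that $C\le e^p$.

**Assumption 1 (diameter).** For all $c,c'$,
$$\|(M_c-M_{c'})z\|_p\le R,\qquad \big\||(M_c-M_{c'})z|_\infty\big\|_p\le\kappa.$$

**Assumption 2 (signal-to-noise ratio).** $\varrho\gamma R^2\ge(\sigma^2+\kappa^2)p$. When $\gamma=1$, the term $\kappa^2$ may be omitted.

**Assumption 3 (isolation).** For every $c$,
$$\mathbb P\Big(\min_{c'\ne c}|(M_c-M_{c'})z|\ge R/\varrho\Big)\ge e^{-p}.$$

Only differences of response matrices appear. The large term that all graphs share under a weak low pass filter therefore plays no role.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 2, given $\varrho,p,R$, reads $e^{O(p)}$ tuples once each and runs in time $e^{O(p)}$. With probability at least $1-\varepsilon$, it returns exactly $C$ matrices that satisfy, after relabeling,*
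$$|\widehat M_c-M_c|\le\|(\widehat M_c-M_c)z\|\le\varepsilon R\quad\text{for all }c.$$
*The constant in $O(p)$ depends only on $\varrho$.*

The next two examples, both with $\bar z=0$, lie at opposite extremes of rank.

**Example 1 (distinct central nodes).** The decomposition used in [3] is, in idealized form, $M_c=S+v_cq_c^\top$. Here $v_c$ is the unit centrality vector, and we let $S$ be arbitrary. Suppose that $q/2\le|q_c|\le q$ and that the sines of the angles between the $v_c$ are at least $\vartheta$.

We may take $R=2q\sqrt p$ and $\kappa=R\max_c|v_c|_\infty$. Since $|(M_c-M_{c'})z|\ge\vartheta|q_c^\top z|$, Assumption 3 holds with $\varrho=4/\vartheta$. Assumption 2 holds if $\gamma q^2\ge\sigma^2$ and $\gamma\ge p\max_c|v_c|_\infty^2$. If each $v_c$ is flat on a core, the last condition asks for about $p$ observed core nodes per signal.

**Example 2 (weak filters).** Take $k=\lceil\log n\rceil$ edge-disjoint perfect matchings and a binary linear code of length $k$ whose distance and dual distance are $\Omega(k)$. Each codeword selects matchings that form a graph. Use equal weights, $B=I$, $\mathcal H(A)=I+\alpha A$ and $p\asymp\log n$.

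The differences have Euclidean norm $\asymp\alpha\sqrt{nk}$, spectral norm at most $\alpha k$ and row norms at most $\alpha\sqrt k$. By Gaussian concentration, the assumptions hold for large $n$ with constant $\varrho$ once $\gamma n\alpha^2\ge\sigma^2$ and $\gamma n\ge\log^2n$.

These $n^{\Theta(1)}$ matrices span at most $k+1$ dimensions. Any coset of the code gives the same conditional moments of $y$ at all orders below the dual distance. Moments of bounded order therefore cannot identify the graphs.

## III. Online Learning of Conditional Moments

Divide the data by $R$, so that $R=1$, and write $a=z-\bar z$. We first subtract a pooled least squares fit $M_0$ and set
$$\theta_c(a)=(M_c-M_0)(\bar z+a),\qquad\theta=\theta_w(a).$$
Appendix A shows that, with high probability, for every $q=O(p)$,

$$\|\theta_c\|_p\le2,\qquad\|\theta_c\|_q=O(1),\qquad\frac p\gamma\Big(\sigma^2+\big\||\theta_c|_\infty\big\|_q^2\Big)=O(1).\tag{3}$$

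The term $|\theta_c|_\infty$ is omitted when $\gamma=1$.

Let $\mathcal L_j$ be the space of square integrable functions of $a$ with values in $(\mathbb R^n)^{\otimes j}$. Its inner product is $\langle\!\langle F,G\rangle\!\rangle=\mathbb E\langle F(a),G(a)\rangle$. The conditional moments are
$$f_j=\sum_cP_c\psi_{c,j},\qquad\psi_{c,j}(a)=\theta_c(a)^{\otimes j}.$$
They describe the mixture seen under one fixed excitation, although the stream never repeats an excitation.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix constants $K,K'\ge1$ and put $\ell=\lceil Kp\rceil$. Algorithm 1 uses $e^{O(p)}$ tuples and operations. With probability at least $1-e^{-2p}$, (3) holds and*
$$\|\widehat f_j-f_j\|\le e^{-K'p}\quad\text{for all }j\le\ell.$$
*For each $a$, the tensor $\widehat f_j(a)$ is given as a tensor train of size $e^{O(p)}$. The constants depend only on $\varrho,K,K'$.*

The algorithm has an accuracy parameter $\eta=e^{-O(p)}$. We write $X\lesssim Y$ if $X\le e^{K''p}Y$ for a constant $K''$ that depends on $\varrho$ and $K$ but **not on $\eta$**. After centering, the data are used only through the following lemma.

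**Lemma 1.** *Let $H$ be a random tensor of order $N\le2\ell$, generated from $a$ and independent auxiliary randomness. From one tuple we can construct vectors $x_1,\dots,x_N$ such that $Y=\langle H,x_1\otimes\cdots\otimes x_N\rangle$ satisfies*
$$\mathbb EY=\mathbb E\langle H,\theta^{\otimes N}\rangle,\qquad\|Y\|\lesssim\|H\|_4.$$

Following [11], [12], we build spaces $U_j\subset\mathcal L_j$ that nearly contain every $\psi_{c,j}$. Given $U_{j-1}$, define

$$V_j=\mathrm{span}\{a_kF\otimes e_i:\ F\in U_{j-1},\ 1\le i\le n,\ 0\le k\le r\},\qquad a_0=1.\tag{4}$$

This space nearly contains the $\psi_{c,j}$, but its dimension has grown by a factor of up to $n(r+1)$. We would like to discard the directions in which $\sum_cP_c\langle\!\langle F,\psi_{c,j}\rangle\!\rangle^2$ is small. Estimating that form directly would take two signals known to come from the same graph. We use two upper bounds instead.

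The first holds the excitation fixed:
$$Q_1(G)=\sum_cP_c\,\mathbb E_a\langle G(a),\psi_{c,j}(a)\rangle^2.$$

The second holds fixed a random combination $b\sim\mathcal N(0,I_n)$ of the nodes. For given $c$ and $b$, the function $\omega(a)=b^\top\theta_c(a)$ is affine, with gradient $g$. Put $\mu_k=\mathbb E_a\omega^k$, and define $\phi_k$ by
$$\exp(t\,g^\top a-t^2|g|^2/2)=\sum_kt^k\phi_k(a)/k!.$$
Multiplying by $\mathbb E_ae^{t\omega}$ gives

$$\omega^N=\sum_{k=0}^N\binom Nk\mu_{N-k}\phi_k.\tag{5}$$

Write $G[b,a]=\langle G(a),\mathrm{He}_j(b)\rangle/\sqrt{j!}$ and set
$$Q_2(G)=\frac1{j!}\sum_cP_c\,\mathbb E_b\sum_{k=0}^j\mu_{2j-2k}\big(\mathbb E_a\,G[b,a]\phi_k(a)\big)^2.$$

Each form alone may be large in too many directions. The next lemma shows that they can be combined. It is an uncertainty principle in the spirit of Donoho and Stark [16].

**Lemma 2.** *For each $a$, let $\mathsf S(a)$ be an orthogonal projector on $(\mathbb R^n)^{\otimes j}$ of rank at most $T$, measurable in $a$. For every $F\in V_j$,*

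$$\sum_cP_c\langle\!\langle F,\psi_{c,j}\rangle\!\rangle^2\le2Q_1(F-\mathsf SF)+2\cdot4^jQ_2(\mathsf SF).\tag{6}$$

*For every orthonormal family $(F_i)$ in $V_j$, whatever its size,*

$$\sum_iQ_2(\mathsf SF_i)\lesssim T.\tag{7}$$

We choose $\mathsf S$ greedily to make the first term of (6) small. By (7), the second term is then large in only a few directions.

One difficulty remains. The form $Q_2$ involves the powers $|\theta|^{2m}$, and the obvious tensor for them in Lemma 1 has norm $n^{m/2}$. The earlier spaces provide a cheaper tensor whose error is of fourth order. This prevents errors from compounding across levels.

**Lemma 3.** *Suppose that $\dim U_k\le e^{O(p)}$ and $\max_c\mathrm{dist}(\psi_{c,k},U_k)\le\eta$ for all $k<j$. Let $\mathsf S(a)$ project onto the span of the values at $a$ of a given list of elements of $V_j$. Then there is a bilinear form $\widetilde Q$ on $V_j$ with*
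$$|\widetilde Q(F,F)-Q_2(\mathsf SF)|\lesssim\eta^4\|F\|^2.$$
*For $\|F\|,\|F'\|\le2$, the value $\widetilde Q(F,F')$ has an unbiased estimator whose variance, running time and number of tuples are $e^{O(p)}$.*

**Algorithm 1 (online conditional moments).** Compute $M_0$, let $U_0$ be the constants, and put $\widehat f_0=1$. For $j=1,\dots,\ell$, using fresh tuples for every estimate:

1. Form $V_j$ by (4). Choose a basis that is orthonormal for a Monte Carlo estimate of $\langle\!\langle\cdot,\cdot\rangle\!\rangle$.
2. Start with an empty list, and let $\mathsf S(a)$ project onto the span of its values at $a$. Estimate the matrix of $F\mapsto Q_1(F-\mathsf SF)$ within $\eta^4/2$ in spectral norm. If the top eigenvalue exceeds $\eta^4$, append its eigenvector to the list and repeat the estimate.
3. Estimate the matrix of $F\mapsto Q_2(\mathsf SF)$ within $\Lambda\eta^4$, where $1\le\Lambda\lesssim1$ covers the bias in Lemma 3 and the sampling error. Let $U_j$ be spanned by the eigenvectors $F_i$ with eigenvalue above $2\Lambda\eta^4$.
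4. Output $\widehat f_j=\sum_i\widehat\beta_iF_i$, where $\widehat\beta_i$ estimates $\langle\!\langle F_i,f_j\rangle\!\rangle$.

**Implementation details.** A basis of $U_j$ is stored through its coefficients in (4). Its elements are polynomials in $a$ of degree at most $j$. For fixed $a$ they are tensor trains, meaning that their entries are products of $j$ small matrices. Their mutual inner products, and their contractions with rank-one tensors, are computed one factor at a time. Projectors such as $\mathsf S(a)$ are applied through the resulting Gram matrices. No tensor with $n^j$ entries is ever formed.

Appendices A–C prove the three lemmas, and Appendix D proves Theorem 2.

### A. Extension to Density Estimation

**Corollary 1.** *Let $\gamma=1$ and $\sigma>0$, and suppose only that $\|(M_c-M_{c'})z\|_p^2\le\varrho\sigma^2p$ for all $c,c'$. With $e^{O(p)}$ tuples and operations, and with probability at least $1-\varepsilon$, we obtain a Hermite series with tensor train coefficients that is within $\varepsilon$ in $L^1$ of the density of $y$ given $z$, for all $z$ outside a set of probability $\varepsilon$.*

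*Proof.* Assumptions 1 and 2 hold with $R^2=\varrho\sigma^2p$. After scaling, $\sigma^{-2}=\varrho p$. The density of $y^\circ=y-M_0z$ relative to $\mathcal N(0,\sigma^2I)$ is
$$\sum_j\frac{\langle f_j(a),\mathrm{He}_j(y^\circ/\sigma)\rangle}{\sigma^jj!}.$$
Truncate at $\ell$ and substitute $\widehat f_j$. By orthogonality, the squared $L^1$ error is at most
$$e^{\varrho p}\max_{j\le\ell}|\widehat f_j(a)-f_j(a)|^2+\sum_{j>\ell}\frac{(\varrho p\max_c|\theta_c(a)|^2)^j}{j!}.$$
By (3), $\max_c|\theta_c(a)|\le2e^3$ except with probability $e^{-2p}$. Choose $K$ and then $K'$ large in Theorem 2, and apply Markov's inequality. ∎

## IV. Recovering the Response Matrices

For fixed $a$, the tensors $f_j(a)$ are the moments of a measure with atoms $\theta_c(a)$. We locate its isolated atoms using localizing matrices [17]. Put $\rho_0=2e^9+1$.

**Lemma 4.** *For every constant $K_1$ there are $\ell=O(p)$ and $\eta_1=e^{-O(p)}$ with the following property. Let $e^{-K_1p}\le\delta\le1$ and $|b|\le e^{K_1p}$. Suppose that $\max_c|\theta_c(a)|\le\rho_0$ and $|\widehat f_j(a)-f_j(a)|\le\eta_1$ for all $j\le\ell$. Then in time $e^{O(p)}$ we can compute a list $L(a,b)\subset\mathbb R$ such that:*

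1. *every entry is within $\delta$ of $b^\top\theta_c(a)$ for some $c$;*
2. *if $\min_{c'\ne c}|\theta_c(a)-\theta_{c'}(a)|\ge1/(2\varrho)$, then some entry is within $\delta$ of $b^\top\theta_c(a)$.*

The mixed differences of $b^\top\theta_c(a)$ in $b$ and $a$ are the entries of $M_c-M_0$. This suggests the next algorithm. Its parameters $\Delta,\tau,\delta=e^{-O(p)}$ are fixed in Appendix E, which proves Lemma 4 and Theorem 1. Put $\varepsilon'=e^{-2p}/(5\varrho)$.

**Algorithm 2 (response matrices).**

1. Run Algorithm 1. Draw $\lceil e^{3p}\rceil$ independent standard Gaussian pairs $(a,b)$.
2. For each pair, compute $L_{ik}=L(a+\tau e_k,b+\tau e_i)$ for $0\le i\le n$ and $0\le k\le r$, where $e_0=0$.
3. For each $t\in L_{00}$, choose from every other list an entry $t_{ik}$ within $\Delta/2$ of $t$. If all these entries exist, record the matrix
$$[\widehat M]_{ik}=[M_0]_{ik}+(t_{ik}-t_{i0}-t_{0k}+t)/\tau^2.$$
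4. Keep one representative from each group of recorded matrices that lie within $2\varepsilon'$ of one another.

### A. Online Clustering

We return to the original scale and assume $\sigma>0$. The *balanced error* of a labeling rule is its probability of error given $w=c$, averaged uniformly over $c$.

**Corollary 2.** *On the event of Theorem 1, the balanced error of*
$$\widehat w=\arg\min_c|y-\Omega\odot\widehat M_cz|$$
*exceeds that of the best rule that knows all the $M_c$ by at most $\varepsilon\sqrt\gamma R/\sigma$.*

*Proof.* The Kullback–Leibler divergence between the laws of a tuple under matrices $M$ and $M'$ is

$$\gamma\|(M-M')z\|^2/(2\sigma^2).\tag{8}$$

By Pinsker's inequality, replacing each $M_c$ by $\widehat M_c$ changes the balanced error of any rule by at most $\varepsilon\sqrt\gamma R/(2\sigma)$. The displayed rule is optimal after this replacement. ∎

**Proposition 1.** *Let Assumption 1 hold. If some rule, even one that knows all the $M_c$, errs with probability at most $\delta\le1/2$ under every graph, then*
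$$\gamma R^2\ge\sigma^2\log\frac{C-1}{4\delta}.$$

*Proof.* Fix $c'$. Some label $c\ne c'$ is output with probability at most $\delta/(C-1)$ under graph $c'$. It is output with probability at least $1/2$ under graph $c$. By data processing, the divergence between these two laws is at least $\frac12\log((C-1)/\delta)-\log2$. Now apply (8). ∎

Thus, whenever $\log(C/\delta)\asymp p$ is large, the noise term in Assumption 2 is necessary for labeling up to a constant factor. We make no optimality claim for the term $\kappa^2$.

## V. Conclusions

For observed Gaussian excitation parameters, constant-ratio isolation and logarithmic signal-to-noise ratio, the mixture model of graph signals can be learned globally, in one pass and in polynomial time. The proof combines a bound that fixes the excitation with one that fixes a combination of nodes. It remains open to remove the dependence of the exponent on $\varrho$, and to treat non-Gaussian excitation and binary observations.

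## Appendix A: Preliminaries and Proof of Lemma 1

We use three facts about functions of a standard Gaussian vector. The first two follow from hypercontractivity and the Hermite expansion [18]. The third is the Carbery–Wright inequality [19].

- **(G1)** A Hilbert-valued polynomial $F$ of degree at most $d$ satisfies $\|F\|_q\le(q-1)^{d/2}\|F\|$ for $q\ge2$, and $\|\nabla F\|^2\le d\|F\|^2$.
- **(G2)** An affine function $X$ with values in a normed space satisfies $\|X\|_q\le2\sqrt{(q-1)/(p-1)}\,\|X\|_p$ for $q\ge p$.
- **(G3)** A nonzero real quadratic polynomial $X$ satisfies $\mathbb P(|X|\le t\|X\|)=O(\sqrt t)$.

**Centering.** Let $\overline M=\sum_cP_cM_c$. By convexity, $M_c-\overline M$ obeys both bounds of Assumption 1. Obtain row $i$ of $M_0$ by regressing $y_i$ on $z$ over the tuples in which node $i$ is observed.

The residual $y_i-(\overline Mz)_i$ has mean zero given $z$ and has fourth moment $O(1)$. Also $\mathbb Ezz^\top\succeq I$. Apply Chebyshev's inequality to the averages in the normal equations. With $e^{O(p)}$ tuples, we get $\|(M_0-\overline M)z\|_p\le\sqrt{\gamma/p}$ except with probability $e^{-3p}$. Assumption 2 and (G2) then give (3).

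**Proof of Lemma 1.** An observed, centered entry has law $\mathcal N(\theta_i,\sigma^2)$. Split it into variables that are independent given $(w,a)$:
$$y_i^{(0)}\sim\mathcal N(\theta_i,2\sigma^2),\qquad y_i^{(1)},\dots,y_i^{(N)}\sim\mathcal N(\theta_i,2N\sigma^2).$$
This standard splitting is possible because their precision-weighted mean has the law of the entry, and their law given that mean does not depend on $\theta_i$.

Let $\alpha=\gamma/N$. If node $i$ is observed, set $T_i=k$ with probability $\alpha(1-\alpha)^{k-1}/\gamma$ for $1\le k\le N$. In all other cases set $T_i=\infty$. Averaged over the mask, the $T_i$ are independent and $\mathbb P(T_i=k\mid T_i\ge k)=\alpha$. Define
$$[x_k]_i=\begin{cases}0,&k<T_i,\\ y_i^{(0)}/\alpha,&k=T_i,\\ y_i^{(k)},&k>T_i.\end{cases}$$

Condition on $w$, $a$, $H$, the earlier vectors and the events $\{T_i=k'\}$ for $k'<k$. The coordinates of $x_k$ are then independent. Whether or not $T_i<k$, coordinate $i$ has mean $\theta_i$ and variance at most
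$$v=N(|\theta|_\infty^2+2\sigma^2)/\gamma.$$
When $\gamma=1$, we instead split the signal into $N$ independent $\mathcal N(\theta,N\sigma^2I)$ vectors and take $v=N\sigma^2$.

Contract $H$ with $x_1,\dots,x_N$ in turn. Each step has the same conditional mean as a contraction with $\theta$. It multiplies the expected squared norm by at most $|\theta|^2+v$. Hence $Y$ has the stated mean, and by (3),
$$\mathbb EY^2\le\mathbb E\big[|H|^2(|\theta|^2+v)^N\big]\lesssim\|H\|_4^2.\qquad∎$$

## Appendix B: Proof of Lemma 2

Jensen's inequality gives $\sum_cP_c\langle\!\langle G,\psi_{c,j}\rangle\!\rangle^2\le Q_1(G)$.

Next, $\mathbb E_b[\mathrm{He}_j(b)(b^\top\theta)^j]=j!\,\theta^{\otimes j}$. Together with (5), this gives
$$\langle\!\langle G,\psi_{c,j}\rangle\!\rangle=\frac1{\sqrt{j!}}\,\mathbb E_b\sum_{k=0}^j\binom jk\mu_{j-k}\,\mathbb E_aG[b,a]\phi_k(a).$$
We have $\mu_{j-k}^2\le\mu_{2j-2k}$ and $\sum_k\binom jk^2\le4^j$. Cauchy–Schwarz therefore yields $\sum_cP_c\langle\!\langle G,\psi_{c,j}\rangle\!\rangle^2\le4^jQ_2(G)$. Applying the two bounds to $F-\mathsf SF$ and $\mathsf SF$ proves (6).

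For (7), let $O_1(a),\dots,O_T(a)$ be an orthonormal basis of the range of $\mathsf S(a)$, padded with zeros. For fixed $c,b,k$,
$$\mathbb E_a(\mathsf SF)[b,a]\phi_k(a)=\Big\langle\!\!\Big\langle F,\ \phi_k\sum_{l=1}^TO_l[b,\cdot]\,O_l\Big\rangle\!\!\Big\rangle.$$
By Bessel's inequality,

$$\sum_iQ_2(\mathsf SF_i)\le\frac1{j!}\sum_cP_c\sum_{k=0}^j\sum_{l=1}^T\mathbb E_{a,b}\big[\mu_{2j-2k}\,\phi_k^2\,O_l[b,a]^2\big].\tag{9}$$

For fixed $a$, the polynomial $O_l[\cdot,a]$ has degree at most $j$ and $L^2$ norm at most $1$. By (G1), its fourth moment is at most $9^j$. No regularity in $a$ is needed here.

For fixed $b$, we have $\mathbb E_a\phi_k^2=k!|g|^{2k}\le\mu_{2k}$. By (G1) and Hölder's inequality,
$$\mu_{2j-2k}(\mathbb E_a\phi_k^4)^{1/2}\le3^k\mu_{2j-2k}\mu_{2k}\le3^j\mu_{2j}.$$
Moreover,
$$\mathbb E_b\mu_{2j}^2\le\mathbb E_{a,b}\,\omega^{4j}\le(4j)^{2j}\,\mathbb E|\theta_c|^{4j}.$$
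By Cauchy–Schwarz, each expectation in (9) is at most $9^j(4j)^j\|\theta_c\|_{4j}^{2j}$. Since $j!\ge(j/e)^j$, (3) gives (7). ∎

## Appendix C: Proof of Lemma 3

Let $G=\mathsf SF$ and $G'=\mathsf SF'$, so that $|G|\le|F|$ and $|G'|\le|F'|$ pointwise. We rewrite the bilinear version of $Q_2$ in terms of a single tuple.

**Step 1: one excitation in place of two.** Let $u,u',u''$ be independent standard Gaussian vectors. For $|\lambda|,|\lambda'|\le1/2$, put
$$a=\lambda u+\lambda'u'+\sqrt{1-\lambda^2-\lambda'^2}\,u''.$$
Then $a$ is standard Gaussian. We may take it from a data tuple and simulate $(u,u')$ from their conditional law. The generating function of the $\phi_k$ gives
$$\mathbb E[\phi_l(a)\mid u,u']=\sum_k\binom lk\lambda^k\lambda'^{\,l-k}\phi_k(u)\phi_{l-k}(u').$$
By (5), the function
$$J(\lambda,\lambda')=\frac1{j!}\,\mathbb E\big[G[b,u]\,G'[b,u']\,(b^\top\theta_w(a))^{2j}\big]$$
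is a polynomial of degree at most $2j$. Its coefficient of $\lambda^k\lambda'^k$ is $\binom{2j}{2k}\binom{2k}k$ times the $k$th summand of $Q_2(G,G')$.

Interpolate at $2j+1$ equally spaced points of $[-1/2,1/2]$ in each variable. The Lagrange polynomials have coefficients $e^{O(j)}$. Thus $Q_2(G,G')$ is a linear combination of values of $J$ with total absolute weight $\lesssim1$.

**Step 2: integration in $b$.** With independent standard Gaussian vectors $b',b''$, define
$$h(b)=\frac1{j!}\,\mathrm{Re}\langle G(u),(b+\mathrm ib')^{\otimes j}\rangle\ \mathrm{Re}\langle G'(u'),(b+\mathrm ib'')^{\otimes j}\rangle.$$
Its mean over $b',b''$ is $G[b,u]G'[b,u']$. Compare the coefficients of $t^{2j}$ in the identity
$$\mathbb E_b[h(b)e^{tb^\top\theta}]=e^{t^2|\theta|^2/2}\,\mathbb E_bh(b+t\theta).$$
This gives

$$J=\sum_{m=0}^j\mathbb E\big[|\theta|^{2m}\langle H_m,\theta^{\otimes(2j-2m)}\rangle\big],\qquad H_m=\binom{2j}{2m}\frac{(2m-1)!!}{j!}\nabla^{2j-2m}h(b).\tag{10}$$

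For a fixed tensor $X$ of order $j$, we have $\mathbb E|\langle X,(b+\mathrm ib')^{\otimes j}\rangle|^2\le2^jj!|X|^2$. By (G1), given $u,u'$, the $L^2$ norm of $h$ is therefore at most $6^j|F(u)||F'(u')|$. Each derivative costs a factor of at most $\sqrt{2j}$, and
$$\binom{2j}{2m}\frac{(2m-1)!!}{j!}(2j)^{j-m}\le(8e)^j.$$
Applying (G1) in $(b,b',b'')$, and then to $F$ and $F'$, we obtain

$$\|H_m\|_4\lesssim\|F\|\|F'\|.\tag{11}$$

**Step 3: a substitute for $|\theta|^{2m}$.** For $k<j$, let $\Pi_k(a)$ be the projector onto $\{F(a):F\in U_k\}$. Put
$$s=|\theta|^2,\qquad\pi_k=|\Pi_k(a)\theta^{\otimes k}|^2,\qquad\nu_k=s^k-\pi_k.$$
Then $\nu_0=0$. When $w=c$,
$$0\le\nu_k\le\big|(\psi_{c,k}-\mathrm{Proj}_{U_k}\psi_{c,k})(a)\big|^2.$$
Hence $\|\nu_k\|_6\lesssim\eta^2$ by (G1).

Since $s\pi_{k-1}-\pi_k=\nu_k-s\nu_{k-1}$, telescoping gives $\nu_m=\sum_{k=1}^m(s\pi_{k-1}-\pi_k)s^{m-k}$. Substituting $s^{m-k}=\pi_{m-k}+\nu_{m-k}$ yields, for $m<j$,

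$$s^m=\Big[\pi_m+\sum_{k=1}^m(s\pi_{k-1}-\pi_k)\pi_{m-k}\Big]+\sum_{k=1}^m(\nu_k-s\nu_{k-1})\nu_{m-k}.\tag{12}$$

The bracket equals $\langle Z_m(a),\theta^{\otimes2m}\rangle$, where
$$Z_m=\Pi_m+\sum_{k=1}^m(I_n\otimes\Pi_{k-1}-\Pi_k)\otimes\Pi_{m-k}$$
and $\Pi_k$ is viewed as a tensor of order $2k$. Also set $Z_j=I_n\otimes Z_{j-1}$.

Each term contains a bounded number of projectors, all of rank $e^{O(p)}$, so $|Z_m|\le e^{O(p)}$. By (12), (3) and Hölder's inequality,

$$\big\|s^m-\langle Z_m,\theta^{\otimes2m}\rangle\big\|\lesssim\eta^4\qquad(m\le j).\tag{13}$$

Define $\widetilde Q$ by making this substitution in (10). The bias bound follows from (11), (13) and (3). Lemma 1, applied to the tensors $Z_m\otimes H_m$ of order $2j$, gives the estimator.

Finally, the required contractions are computable. Those of $Z_m$ use the Gram matrices of Sec. III. A contraction of $H_m$ is a mixed directional derivative of $h$. Polarization reduces it to at most $4^j$ derivatives along lines, each determined by $2j+1$ values of $h$. ∎

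## Appendix D: Proof of Theorem 2

Put $\epsilon_j=\max_c\mathrm{dist}(\psi_{c,j},U_j)$, so that $\epsilon_0=0$. We show by induction that, for a sufficiently small $\eta=e^{-O(p)}$,

$$\dim U_j\lesssim\eta^{-12},\qquad\epsilon_j\le\eta.\tag{14}$$

Assume (14) at all levels below $j$. Then $\dim V_j\le e^{O(p)}$.

**Step 1.** In a true orthonormal basis of $V_j$, each entry of the empirical Gram matrix from $m$ draws has variance at most $9^j/m$, by (G1). With $m=e^{O(p)}$, the chosen basis therefore has a true Gram matrix within $\eta^2$ of the identity in spectral norm.

**Step 2.** The entries of the matrix are estimated by Lemma 1, with $H=(F-\mathsf SF)\otimes(F'-\mathsf SF')$. To bound the length of the list, consider
$$\Phi=\mathbb E|\mathsf S(a)\theta^{\otimes j}|^2\lesssim1.$$
Suppose that $F$ is appended, and let $F^\perp=F-\mathsf SF$. Then $Q_1(F^\perp)\ge\eta^4/2$ and $\|F\|\le2$. With the convention $0/0=0$, Cauchy–Schwarz shows that $\Phi$ increases by
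$$\mathbb E\frac{\langle F^\perp,\theta^{\otimes j}\rangle^2}{|F^\perp|^2}\ge\frac{Q_1(F^\perp)^2}{\mathbb E[|F|^4|\theta|^{2j}]}\gtrsim\eta^8.$$
The final list thus has length $T\lesssim\eta^{-8}$. On termination, $Q_1(F-\mathsf SF)\le2\eta^4\|F\|^2$ on $V_j$.

**Step 3.** Lemma 3 supplies the estimate. Every retained eigenvector has true value at least $\eta^4$. By (7), the true trace is $\lesssim T$. Hence $\dim U_j\lesssim\eta^{-12}$, with a constant that does not depend on $\dim U_{j-1}$.

On the span of the discarded eigenvectors, $Q_2(\mathsf SF)\lesssim\eta^4\|F\|^2$. By (6) and $P_c\ge e^{-p}$,
$$\sum_{i\text{ discarded}}\langle\!\langle F_i,\psi_{c,j}\rangle\!\rangle^2\lesssim\eta^4.$$
By Step 1, the coordinate vector of $\mathrm{Proj}_{V_j}\psi_{c,j}$ differs from $(\langle\!\langle F_i,\psi_{c,j}\rangle\!\rangle)_i$ by $\lesssim\eta^2$ in norm. Therefore

$$\mathrm{dist}(\mathrm{Proj}_{V_j}\psi_{c,j},U_j)\lesssim\eta^2.\tag{15}$$

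**Propagation of the error.** Let $E=\psi_{c,j-1}-\mathrm{Proj}_{U_{j-1}}\psi_{c,j-1}$. Since $\theta_c$ is affine in $a$, the function $\psi_{c,j}-E\otimes\theta_c$ lies in $V_j$. Hölder's inequality, (G1) and (3) give
$$\|E\otimes\theta_c\|\le\|E\|_{2+1/\ell}\,\|\theta_c\|_{4\ell+2}\le K_0\,\epsilon_{j-1}$$
for a constant $K_0\ge1$.

With (15), we get $\epsilon_j\le K_0\epsilon_{j-1}+\Lambda'\eta^2$, where $\Lambda'\lesssim1$. The same bound holds at all earlier levels, so $\epsilon_j\le\ell K_0^\ell\Lambda'\eta^2$. The factor multiplying $\eta^2$ does not depend on $\eta$. Taking $\eta$ below its reciprocal proves (14).

**Step 4.** We have $\mathrm{dist}(f_j,U_j)\le\eta$. The inexact Gram matrix contributes an error $\lesssim\eta^2$, and Lemma 1 estimates the coefficient vector within $\eta/2$. Hence $\|\widehat f_j-f_j\|\le3\eta\le e^{-K'p}$ for small enough $\eta$.

Altogether we estimate $e^{O(p)}$ means, with variances $e^{O(p)}$, to accuracy $e^{-O(p)}$. Each is a running average over fresh samples. By Chebyshev's inequality and a union bound, $e^{O(p)}$ samples make all of them succeed except with probability $e^{-3p}$. We stop the algorithm if it exceeds this budget. ∎

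## Appendix E: Proofs of Lemma 4 and Theorem 1

**Proof of Lemma 4.** Write $\theta_c$ for $\theta_c(a)$, and let $m=O(p)$ be chosen below. For a polynomial $q(\theta)=\sum_{k\le2m}\langle q_k,\theta^{\otimes k}\rangle$, put $|q|^2=\sum_k|q_k|^2$. For $t\in\delta\mathbb Z$ with $|t|\le\rho_0|b|+1$, consider the quadratic form
$$W_t(q)=\sum_cP_c\big(\delta^2-(b^\top\theta_c-t)^2\big)q(\theta_c)^2.$$
Its matrix is linear in $f_0(a),\dots,f_\ell(a)$, where $\ell=4m+2$. Substituting the $\widehat f_j(a)$ and symmetrizing changes the matrix by at most

$$(2m+1)\big(1+(|t|+|b|)^2\big)\eta_1\tag{16}$$

in spectral norm. The estimated matrix is a sum of $e^{O(p)}$ outer products of tensor trains, so its nonzero eigenvalues can be computed from their Gram matrix.

Put $\zeta=e^{-2p}9^{-m}\delta^2/4$. Include $t$ in the list if the estimated matrix has an eigenvalue of at least $\zeta$. Choose $\eta_1$ so that (16) is less than $\zeta$.

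If no $b^\top\theta_c$ is within $\delta$ of $t$, then $W_t\preceq0$ and $t$ is excluded. This proves the first claim.

Now let $\theta_c$ be isolated, and choose $t$ within $\delta/2$ of $b^\top\theta_c$. Take
$$q(\theta)=\big(1-|\theta-\theta_c|^2/(4\rho_0^2)\big)^m.$$
It equals $1$ at $\theta_c$, and it lies between $0$ and $\exp(-m/(16\varrho^2\rho_0^2))$ at the other atoms. For a large enough $m=O(p)$, it follows that $W_t(q)\ge e^{-p}\delta^2/2$.

Expand $q$ into $3^m$ products of its constant, linear and quadratic parts. In each product, replace $|\theta|^{2k}$ by the squared norm of the projection of $\theta^{\otimes k}$ onto $\mathrm{span}\{\theta_{c'}^{\otimes k}:c'\le C\}$. The values at the atoms do not change. Each projector has Euclidean norm at most $\sqrt C$, so the new polynomial has $|q|^2\le9^mC$.

Thus $W_t$ has an eigenvalue of at least $2\zeta$, and $t$ is included. ∎

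**Proof of Theorem 1.** Assumption 3 and (2) imply, for $c\ne c'$,

$$\|\theta_c-\theta_{c'}\|\ge e^{-p/2}/\varrho,\qquad|M_c-M_{c'}|\ge e^{-2p}/\varrho=5\varepsilon'.\tag{17}$$

We also have $|M_c-M_{c'}|\le1$ and, by (3), $|M_c-M_0|\le2$.

For a small enough $\Delta=e^{-O(p)}$, each of the following statements about the sampled pairs $(a,b)$ fails with probability at most $e^{-2p}$.

- **(i)** For every $c$, some sampled $a$ puts $\theta_c(a)$ at distance at least $1/\varrho$ from all other atoms. This follows from Assumption 3.
- **(ii)** For every sampled $a$, $\max_c|\theta_c(a)|\le\rho_0-1$. This follows from (3) and Markov's inequality.
- **(iii)** For every sampled pair, $|b|\le1/\Delta$ and the numbers $b^\top\theta_c(a)$ are at least $\Delta$ apart. This follows from (17), (G3) and Markov's inequality.

Set
$$\tau=\frac{\Delta^2}{8\varrho(\rho_0+2)},\qquad\delta=\frac{\varepsilon'\tau^2}{4nr}.$$
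Let $\ell$ and $\eta_1$ be given by Lemma 4, and apply Theorem 2 with a sufficiently large $K'$.

The density of $a+\tau e_k$ relative to that of $a$ has second moment at most $e$. By the Markov and Cauchy–Schwarz inequalities, all moment errors at all points $a+\tau e_k$ are then at most $\eta_1$, except with probability $e^{-2p}$. The total failure probability is at most $5e^{-2p}\le\varepsilon$.

The shifts keep all atoms within radius $\rho_0$, and they preserve the isolation in (i) at distance $1/(2\varrho)$. They change each $b^\top\theta_c(a)$ by at most $\tau(\rho_0+2|b|)\le\Delta/8$.

Take any $t\in L_{00}$. By Lemma 4, it is within $\delta\le\Delta/8$ of $b^\top\theta_c(a)$ for a unique $c$. In a shifted list, entries belonging to $c$ lie within $3\Delta/8$ of $t$, and all others lie at least $5\Delta/8$ away. Every selected $t_{ik}$ therefore belongs to the same $c$.

The exact mixed difference equals $\tau^2[M_c-M_0]_{ik}$. Each recorded matrix is thus within $4\delta\sqrt{nr}/\tau^2\le\varepsilon'$ of some $M_c$. By (i) and Lemma 4, every $c$ produces at least one record. By (17), the last step retains exactly one record for each $c$. Finally,
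$$\|(\widehat M_c-M_c)z\|\le(1+|\bar z|)\,\varepsilon'\le\varepsilon.$$
Restoring the scale $R$ completes the proof. ∎
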